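# The Depth Cost of Routing Quantum Circuits around Faulty Hardware

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-aware qubit routing suppresses errors by steering a circuit away from bad qubits, bad couplers and gates that trigger crosstalk. However, the number of such defects grows with the chip, and avoiding all of them might make a circuit much deeper. Here, we bound this cost from both sides for two-dimensional nearest-neighbour circuits on an $N\times N$ chip, using swap gates only.

For random defects of any density below the percolation threshold, a circuit of depth $T$ can be routed in depth $O(T+N)$, even if it occupies every qubit of the largest working component. On a constant fraction of the qubits, depth $O(T+\log^2N)$ suffices. The bound $O(T+N)$ also holds for any $f\le(1-\varepsilon)N$ adversarial defects, at the loss of at most $f^2$ qubits.

We then consider arbitrary defect patterns. Treewidth $\Omega(N)$ is necessary for constant depth overhead on a constant fraction of the chip, and it guarantees polylogarithmic overhead. Finally, we construct patterns of linear treewidth on which a power of $\log N$ is unavoidable. The worst-case overhead for chips of linear treewidth is therefore $(\log N)^{\Theta(1)}$.

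## 1 Introduction

The components of a quantum processor differ widely in quality. Wagner, Egger and Liers [1] measured crosstalk on two complete chips and found that severe crosstalk affects only a few gate-qubit pairs. They argued that routing can avoid such pairs cheaply, and confirmed this in experiments with up to 14 qubits. On a larger chip, bad components form clusters and barriers. The approach scales only if the cost of avoiding them stays bounded, since added depth is itself a source of noise.

**Existing methods for faulty quantum hardware.** The router of Ref. [1] builds on Ref. [2]. It allocates qubits to each circuit layer by integer programming and inserts swaps between layers. It gives no a priori bound on the cost of avoiding defects. For circuits with unrestricted connectivity, the depth overhead is governed by the routing number of the hardware [3]. This is of order $N$ even on a perfect chip, where nearest-neighbour circuits have no overhead at all. Error-correcting schemes can be adapted to defects [4, 5], and long detours can be bridged by measurements and classical feed-forward [6]. We use neither encoding nor measurements.

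**Existing results on faulty processor arrays.** A fixed layout of a grid on a constant fraction of a randomly faulty array needs wires of length $\Omega(\sqrt{\log N})$ [7]. Emulation and packet routing on such arrays were studied in Refs. [8, 9]. Cole, Maggs and Sitaraman [10] achieve constant slowdown for $N^{1-\varepsilon}$ worst-case faults, and their conference paper states the same for a small constant density of random faults. Their emulation computes parts of the array redundantly, which is impossible for unknown quantum states.

Closest to our work, Andrews, Leighton, Metaxas and Zhang [11] hide link delays in dataflow computations by pipelining. For constant average delay, they obtain constant slowdown in one dimension and polylogarithmic slowdown in two.

**Our contribution.** First, we show that a linear number of worst-case defects costs only a constant factor in depth (Theorem 1). Second, we prove the same for random defects, all the way to the percolation threshold and without spare qubits (Theorem 2). Routers that proceed layer by layer cannot achieve this. Third, we treat all defect patterns. Linear treewidth is necessary for constant overhead and implies overhead $O(\log^{20}N)$ (Theorem 3). However, some chips of linear treewidth require overhead $(\log N)^c$ for an absolute constant $c>0$ (Theorem 4). This lower bound holds for every initial placement, gate order and swap schedule. In the routing model, the one-dimensional theorem of Ref. [11] thus has no two-dimensional analogue.

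The upper bounds adapt systolic arrays [12] and the pipelining idea of Ref. [11] to hardware that stores one qubit per vertex. In particular, Theorem 3 is a counterpart of the two-dimensional bound in Ref. [11]. The lower bound uses an extremal argument in the spirit of Burago and Kleiner [13] and Preiss [14]. Its chip is inspired by work on planar null sets [15] and Sierpiński carpets of positive area [16]. We do not optimize constants or exponents.

**Structure.** Section 2 defines the model and reduces routing to finding a pipeline. Section 3 constructs pipelines for worst-case and random defects, and Section 4 does so for arbitrary patterns. Section 5 proves the lower bound. Section 6 concludes.

## 2 Qubit Routing via Pipelines

We first fix the model and collect two tools for permuting qubits. We then show how to execute a circuit by streaming its qubits through the chip. Throughout, $N$ is sufficiently large. Implicit constants in a conclusion may depend on those in the hypothesis.

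### 2.1 Routing Model

Let $G_N$ be the grid graph on $\{1,\dots,N\}^2$. A *chip* is a subgraph $H$ of $G_N$, with graph distance $d_H$. It consists of the qubits and couplers that we are willing to use. A gate-qubit pair with large crosstalk is avoided by deleting its coupler.

A *grid circuit* of depth $T$ acts on a subset of the vertices of $G_N$. It has $T$ layers, each consisting of gates on disjoint vertices and edges. The heavy-hexagonal lattice is a subgraph of the square lattice, so it is covered both as a chip and as the connectivity of a circuit.

A *routing* places the circuit qubits on distinct vertices of $H$ and proceeds in steps. Each step applies swaps and circuit gates on disjoint vertices and edges of $H$. Every circuit gate is applied once, at the current positions of its qubits, and the gates on each qubit keep their order. The depth of the routing is its number of steps.

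A set $U\subseteq V(H)$ *has overhead* $\lambda$ if every grid circuit on at most $|U|$ qubits, of any depth $T$, has a routing of depth at most $\lambda(T+N)$. We require this for all initial and final placements in $U$.

### 2.2 Permuting Qubits

**Lemma 1.** *A layer of gates on disjoint pairs at distance at most $D$ in $H$ can be executed in depth $O(D^3)$, with all other qubits returned to their places.*

*Proof.* For each pair, swap one qubit along a shortest path, apply the gate, and undo these swaps. Since $H\subseteq G_N$, each path meets $O(D^2)$ others. Colour the paths greedily and process one colour at a time. ∎

Call $U\subseteq V(H)$ *routable* if every permutation of $U$ can be realized by swaps in depth $O(N)$, with all other qubits returned to their places.

**Lemma 2.**

*(a) Let $U$ be routable. Let $C_1,C_2,\dots$ be disjoint connected subgraphs, each with $O(N)$ vertices, of which $\Omega(N)$ lie in $U$. Then the union of $U$ and all $C_i$ is routable.*

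*(b) Consider $\Omega(N)$ disjoint connected subgraphs, called rows, and $\Omega(N)$ disjoint connected subgraphs, called columns. Suppose each has $O(N)$ vertices and every row meets every column. Then their union is routable.*

*Proof.* Any permutation of a connected graph on $s$ vertices can be realized in depth $3s$ [17]. Every permutation is a product of two involutions, so it suffices to realize disjoint transpositions.

For (a), split the transpositions greedily into batches with at most $|C_i\cap U|$ endpoints in each $C_i$. Each $C_i$ is within two of this limit in only $O(1)$ batches, so $O(1)$ batches suffice. For one batch, move the endpoints into $U$ by permuting inside the $C_i$. Exchange them, and undo the first permutation.

For (b), first realize the transpositions inside single rows. Those between rows form a multigraph of degree $O(N)$ on the rows. Colour its edges properly with $O(N)$ colours. Split the colours into $O(1)$ batches such that the colours in a batch have distinct columns assigned to them. For one batch, move each endpoint within its row to the column of its colour. Exchange the endpoints within the columns, and undo the row moves. Thus the union of the rows is routable, and (a) adds the columns. ∎

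### 2.3 Pipelined Execution

A *register* is a set of nine vertices. A *$(k,D)$-pipeline* consists of nonnegative integers $t_{ij}=O(N)$ for $1\le i,j\le k$, strictly increasing in each index, together with pairwise disjoint registers
$$S_{ij},\qquad A_j(t)\ \ (t_{1j}\le t\le t_{kj}),\qquad B_i(t)\ \ (t_{i1}\le t\le t_{ik}).$$
We require that each of the sets
$$A_j(t)\cup A_j(t+1),\qquad B_i(t)\cup B_i(t+1),\qquad S_{ij}\cup A_j(t_{ij})\cup B_i(t_{ij})$$
has diameter at most $D$ with respect to $d_H$. We call $A_j$ and $B_i$ *tracks* and $S_{ij}$ a *station*. Neighbouring stations may be far apart.

**Lemma 3.** *A routable set $U$ that contains a $(5k,D)$-pipeline has overhead $O((N/k)^3D^3)$.*

*Proof.* Add identity gates so that every qubit is active in every layer and $k$ divides $T$. The *anchor* of a gate is its lower or left qubit. Assign the gate with anchor $(x,y)$ in layer $t$ to the node $(x+t,y+t,t)\in\mathbb Z^3$. Different gates receive different nodes.

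The nodes of consecutive gates on one qubit differ by $(a,b,1)$ with $a,b\in\{0,1,2\}$. Join them by increasing the first two coordinates and then the third. Each qubit now follows an increasing lattice path, which we let enter height $1$ from below and leave height $T$ upwards. At height $t$, the path of qubit $(x,y)$ is within one of $(x+t,y+t)$ in both coordinates. Hence at most nine paths visit any node.

Partition $\mathbb Z^3$ into cubes of side $k$, aligned with the heights $1,\dots,k$. The paths meet $O((N/k)^2(T/k+1))$ cubes. We process these in lexicographic order, which respects the order along every path. It suffices to process one cube in depth $O(ND^3)$.

Index its nodes by $(i,j,s)$ with $2k<i,j\le3k$ and $1\le s\le k$. Node $(i,j,s)$ will be processed at $S_{ij}$ in round $t_{ij}+2s$. Qubits that move in the first or second direction at height $s$ travel in *wave* $s$ of track $A_j$ or $B_i$, respectively. Qubits that move in the third direction wait in $S_{ij}$.

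Each track is active from the first to the last round in which one of its nodes is processed. During this period, wave $s$ occupies the register with index $\rho-2s$ in round $\rho$. This register exists because the track has $2k$ unused stations at either end. A single permutation of $U$ loads all qubits entering the cube into their stations or into the initial positions of their waves.

In round $t_{ij}+2s$, all qubits visiting $(i,j,s)$ lie in $S_{ij}\cup A_j(t_{ij})\cup B_i(t_{ij})$. Apply the gate of the node, if there is one. Then permute these 27 vertices so that each visiting qubit enters the register for its next direction. Between rounds, advance all waves on active tracks by exchanging their registers with the next ones. These exchanges are disjoint, since waves are two registers apart. Any other qubits in the registers are only permuted.

There are $O(N)$ rounds, and each takes depth $O(D^3)$ by Lemma 1. After the last cube, one more permutation produces the final placement. ∎

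## 3 Avoiding Defects at Constant Overhead

A pipeline needs its tracks to reach each station simultaneously. In Section 3.1, we obtain this from paths that only move right and up. In Section 3.2, we find such paths in random chips after coarse-graining.

### 3.1 Worst-Case Defects via Monotone Crossings

A *horizontal crossing* is a path from the left to the right side of $G_N$, and a *vertical crossing* runs from the bottom to the top. A crossing is *monotone* if each step goes right or up. The maximum number of disjoint monotone crossings in one direction is a maximum flow, so the following condition can be checked efficiently from calibration data.

**Theorem 1.** *Suppose $H$ contains at least $\varepsilon N$ vertex-disjoint monotone crossings in each of the two directions. Then their union has overhead $O(1)$, with a constant depending only on $\varepsilon$.*

*In particular, after deleting any $f\le(1-\varepsilon)N$ qubits and couplers from $G_N$, a set of at least $N^2-f^2$ vertices has overhead $O(1)$.*

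*Proof.* Number the horizontal crossings $P_j$ from bottom to top and the vertical crossings $Q_i$ from left to right. Each has fewer than $2N$ vertices, and every $P_j$ meets every $Q_i$. Their union is routable by Lemma 2(b).

The *level* $x+y$ increases by one in each step of a crossing. Let $\theta_{ij}$ be the lowest level of a common vertex of $Q_i$ and $P_j$. By planarity, $P_j$ meets $Q_i$ before it first meets $Q_{i+1}$, and $Q_i$ meets $P_j$ before it first meets $P_{j+1}$. Thus $\theta_{ij}$ is strictly increasing in both indices.

In each family, discard the first and last 36 crossings and keep every 36th of the others. On the kept crossings, $t_{ij}=\lfloor\theta_{ij}/36\rfloor$ is strictly increasing. Moreover, $P_j$ and $Q_i$ contain all levels within 36 of $\theta_{ij}$.

Among the levels $36t,\dots,36t+35$, use the 18 even-level vertices of $P_j$ for $A_j(t)$ and, if $t=t_{ij}$, for $S_{ij}$. Use nine odd-level vertices of $Q_i$ for $B_i(t)$. This is an $(\Omega(N),72)$-pipeline, and Lemma 3 applies.

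For the last statement, take the undamaged rows and columns. At most $f$ rows and $f$ columns are damaged, so we miss at most $f^2$ vertices. ∎

A loss of order $f^2$ is unavoidable, since $f$ dead qubits on an antidiagonal cut off a corner with $f(f-1)/2$ vertices.

### 3.2 Random Defects via Percolation

We call a random subgraph of $\mathbb Z^2$ *supercritical* if it has two properties. First, its restrictions to regions more than some fixed distance apart are independent. Second, the probability that it crosses a given $4\ell\times\ell$ or $\ell\times4\ell$ rectangle lengthwise tends to one as $\ell\to\infty$, uniformly in the position.

This includes independent qubit or coupler defects below the percolation threshold [18]. For coupler defects, the threshold is $1/2$ on the square lattice. On the heavy-hexagonal lattice, each edge of a hexagon consists of two couplers, so it is $1-\sqrt{1-2\sin(\pi/18)}\approx0.19$. Above the threshold, all components have $O(\log N)$ vertices with high probability. Locally correlated defects of small density, such as frequency collisions, are also included [19].

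**Theorem 2.** *Let $H$ be the restriction of a supercritical random subgraph to $G_N$. There are constants $\varepsilon,\lambda>0$ such that the following hold with probability at least $1-e^{-\varepsilon\sqrt N}$.*

*(a) The largest component has at least $\varepsilon N^2$ vertices, and its entire vertex set has overhead $\lambda$. All other components have Euclidean diameter $O(\sqrt N)$.*

*(b) After deleting any $\varepsilon N$ further qubits and couplers, some set of at least $\varepsilon N^2$ vertices still has overhead $\lambda$.*

*Proof.* Cut $G_N$ into an $m\times m$ array of blocks with side lengths in $[\ell,2\ell)$, for a large constant $\ell$. A *domino* is a union of two adjacent blocks. A block is *good* if $H$ crosses every domino containing it lengthwise. Any $s$ blocks include at least $s/16$ whose states are independent. Hence they are all bad with probability at most $\beta^s$, where $\beta\to0$ as $\ell\to\infty$.

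Fix one crossing in each crossed domino. Inside a good block, each horizontal one meets each vertical one. Choose a vertex of the block on these crossings as its representative. Representatives of adjacent good blocks are at distance $O(1)$ in $H$. Let $\Gamma\subseteq G_m$ be the graph induced by the good blocks. Pipelines in $\Gamma$ give pipelines on the representatives, with $D$ multiplied by a constant. By Lemma 1, routable sets transfer as well.

By Lemma 6 in the appendix, $\Gamma$ has at least $m/8$ disjoint monotone crossings in each direction. Each further deletion spoils at most five blocks, so $m/16$ crossings in each direction survive if $\varepsilon$ is small. The proof of Theorem 1 now gives a routable set of size $\Omega(N^2)$ containing an $(\Omega(N),O(1))$-pipeline. This proves (b).

For (a), it remains to find a routable component and to show that all others have small diameter. Cut $G_m$ into horizontal strips, and also into vertical strips, of widths $s$ between $\sqrt m$ and $3\sqrt m$. By Lemma 6, each strip has at least $s/2$ disjoint lengthwise crossings in $\Gamma$. At least $s/4$ of them have at most $4m$ blocks. Call these *highways*. Their representatives form a routable set $U_0$ by Lemma 2(b).

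A *district* is the intersection of a horizontal and a vertical strip. Suppose the component of a vertex $v$ leaves the $3\times3$ array of districts around $v$. Then a path from $v$ inside this array traverses some strip from side to side. By planarity, it meets the domino crossings along each of the $\Omega(\sqrt N)$ highways of that strip. Follow each highway for $\Omega(\sqrt N)$ further blocks. This shows that, within the $7\times7$ array around $v$, the component of $v$ contains $\Omega(N)$ vertices of $U_0$.

Consequently, all components other than that of $U_0$ have Euclidean diameter $O(\sqrt N)$. Moreover, the local components just found have $O(N)$ vertices and cover the component of $U_0$. Group them by the coordinates of their central district modulo 7. Within a group, distinct local components are disjoint. Applying Lemma 2(a) once for each of the 49 groups shows that the whole component is routable. It contains the pipeline, so Lemma 3 applies. ∎

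For example, suppose the coupler error rates on a square lattice are independent and identically distributed. Let $\eta$ be any value that they exceed with probability less than $1/2$. Then all couplers with error rate above $\eta$ can be avoided at constant overhead, however heavy the tail of the distribution is.

For shallow circuits, a standard light-cone decomposition reduces the additive term $N$.

**Corollary.** *In the setting of Theorem 2, there is $c>0$ such that, with probability tending to one, every depth-$T$ circuit on $G_{\lfloor cN\rfloor}$ has a routing of depth $O(T+\log^2N)$.*

*Proof.* Cut the chip into tiles of side $s=\lceil C\log^2N\rceil$, ignoring a remainder. For large $C$, Theorem 2(a) holds with high probability for all tiles and all windows of $3\times3$ tiles. Cut the circuit into patches of side $k=\lfloor\sqrt\varepsilon s\rfloor$. Store each patch in the largest component of a corresponding interior tile. By the diameter bound, this component lies in the largest component of every window containing it.

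Process $k$ layers at a time in nine phases, one for each class of patches modulo 3. For every patch in the class, execute all outstanding gates of these layers in its past light cone. They form a circuit of depth at most $k$ on the surrounding $3\times3$ patches. The windows of one phase are disjoint, so each phase takes depth $O(s)=O(k)$. ∎

It is essential that different layers overlap in time. The $n\times n$ *brickwork circuit* repeats a *period* of four layers that together apply a gate on every edge of $G_n$. Suppose a router finishes each layer before starting the next, and completes some period in $\Delta$ steps. At the start of that period, all grid neighbours are within distance $2\Delta+1$. For $n=\Omega(N)$ and independent qubit defects of positive density, Ref. [7] then gives $\Delta=\Omega(\sqrt{\log N})$ with high probability.

## 4 Arbitrary Defect Patterns

We now drop all assumptions on the origin of the defects. We first show that constant overhead requires linear treewidth. We then construct a pipeline from linear treewidth alone.

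### 4.1 A Bandwidth Bound

Fix a routing of the brickwork circuit. An *event* is a pair $(q,t)$ of a circuit qubit and a period. Let $\tau(q,t)$ be the step in which $q$ undergoes its last gate of period $t$, and let $\phi(q,t)$ be its position afterwards. For $t=0$, use time $0$ and the initial position. The *trajectory* of $(q,t)$ is the walk of $q$ from time $\tau(q,t-1)$ to time $\tau(q,t)$.

**Lemma 4.** *Suppose the trajectories of an $r\times r\times r$ cube of events take place in a time interval of length $\Delta$. Suppose they lie in an induced subgraph of treewidth $w$. Then $(\Delta+1)(w+1)=\Omega(r^2)$.*

*Proof.* Trajectories are connected, and those of adjacent events intersect or are joined by an edge. Each vertex lies on at most $2(\Delta+1)$ of them. In a tree decomposition of the subgraph, replace every vertex by the events whose trajectories contain it. This gives a tree decomposition of the $r\times r\times r$ grid with bags of size at most $2(\Delta+1)(w+1)$. That grid has treewidth $\Omega(r^2)$ by its isoperimetric inequality [20]. ∎

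Taking $r=n=\lfloor\sqrt\delta N\rfloor$ shows that, in a chip of treewidth $w$, every set of at least $\delta N^2$ vertices has overhead $\Omega(\delta N/(w+1))$.

### 4.2 Pipelines via Grid Minors

**Theorem 3.** *Every chip of treewidth at least $\varepsilon N$ has a set of $\Omega(N^2)$ vertices with overhead $O(\log^{20}N)$. The constants depend only on $\varepsilon$.*

*Proof.* A planar graph of treewidth $w$ has a grid minor of side $\Omega(w)$ [21]. Keep the half of its rows and the half of its columns that have the fewest vertices in $H$. Their union $U$ is routable by Lemma 2(b). It still contains a grid minor of side $\Omega(N)$, in which we now build a pipeline.

*Coarse-graining.* Let $s=\lceil\log^2N\rceil$. Merge $s\times s$ arrays of branch sets to obtain a minor $G_m$, where $m=\Theta(N/s)$ is a power of two. Each branch set $X_z$ now has at least $s^2$ vertices.

The vertices of a connected graph can be ordered so that consecutive ones have distance at most three [22]. Cut such an order of $X_z$ into $w(z)$ *bins* with between $s^2$ and $2s^2$ vertices, and designate one as the home bin of $z$. The average $\bar w$ of the weights $w(z)$ is $O(1)$. Call bins adjacent if their distance is at most three. The union of two adjacent bins has diameter $O(s^2)$.

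A walk in $G_m$ lifts to a sequence of adjacent bins between the home bins of its ends. For each visit to $z$, the lift uses at least one bin of $X_z$ and uses none twice. Its number of terms is therefore at most the weight of the walk, which is the sum of $w(z)$ over all visits.

*Placing the stations.* Call $z$ *light* if every dyadic square containing it has average weight at most $2\bar w$. The maximal squares violating this bound are disjoint, so at least half of all sites are light. Let $b$ be the least power of two with $b^2\ge3\log_2m$, and put $k=m/b$.

We construct an injection $\chi$ from $G_k$ to the light sites that maps each dyadic square of side $r$ into a dyadic square of side $rb$. Start with every light site as a copy of $G_1$. For $r=1,2,4,\dots,k/2$, consider each dyadic square of side $2rb$. Group the copies of $G_r$ inside it into fours, discarding at most three. Declare the members of each group to be the quadrants of a copy of $G_{2r}$. One stage discards at most $3m^2/(4b^2)$ sites, so all stages together discard at most $m^2/4$. Hence a copy $\chi$ of $G_k$ remains.

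*Connecting the stations.* Let $r(i)$ be the largest power of two dividing $i$. An edge of $G_k$ along which a coordinate changes from $i$ to $i+1$ has *rank* $r(i)$. For an edge of rank $r$, the images $x,x'$ of its ends lie in a common dyadic square of side $R=2rb$.

For $\rho=1,2,4,\dots,R$, choose $x_\rho$ uniformly in the dyadic square of side $\rho$ containing $x$. Choose $x'_\rho$ likewise, with $x'_R=x_R$. Join consecutive points by a horizontal and a vertical segment. This gives a walk from $x$ to $x'$.

The leg from $x_{\rho/2}$ to $x_\rho$ stays in its square of side $\rho$ and visits each site with probability at most $3/\rho$. Since $x$ is light, its expected weight is at most $6\bar w\rho$. The whole walk thus has expected weight at most $24\bar wR$. With probability at least $1/2$, its weight is at most $96\bar wR$ and the distance from $x$ to $x_R$ is at least $R/4$. Condition on this event, independently for each edge. This at most doubles every visiting probability.

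For $\rho\le2rb$, a dyadic square of side $\rho$ contains $O(\rho b)$ images of ends of rank-$r$ edges. For $\rho<b$, this follows from injectivity. Otherwise, its preimage consists of at most $b^2$ dyadic squares of side $\rho/b\le 2r$, each containing at most $4\rho/b$ such ends.

Summing over $r$ and $\rho$, each site receives $O(b\log^2m)$ visits in expectation. One walk contributes $O(\log m)$ visits. By the Chernoff and union bounds, there is a choice of walks with $O(b\log^2m)$ visits at every site.

*Synchronizing the tracks.* Put $a=\lceil192\bar w\rceil b$. The lift of a rank-$r$ walk has between $rb/2$ and $ar$ terms. Repeat each term $O(1)$ times to obtain exactly $ar+1$ terms. Concatenating these sequences along the lines of $G_k$ gives tracks of bins that meet at the times
$$t_{ij}=a\sum_{i'<i}r(i')+a\sum_{j'<j}r(j')=O(m\log m)=O(N).$$
Each bin must supply $O(b\log^2m)=o(s^2)$ registers for tracks and stations, so they can be chosen disjoint. We obtain a $(k,O(\log^4N))$-pipeline with $k=\Omega(N/\log^{5/2}N)$. Lemma 3 completes the proof. ∎

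## 5 A Polylogarithmic Lower Bound

We now show that the logarithmic factor in Theorem 3 cannot be replaced by a constant.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all large $N$, some chip $H$ of treewidth at least $N/30$ has the following property. For $\sqrt N\le n\le N$, every routing on $H$ of $n$ periods of the $n\times n$ brickwork circuit has depth at least $n(\log N)^c$.*

*In particular, for fixed $\delta>0$, every set of at least $\delta N^2$ vertices has overhead $\Omega((\log N)^c)$.*

The chip is a distorted drawing of a grid. Inside small discs, placed at many scales, its cells are inflated so that nothing can be computed there quickly. We show that, at some scale, a fast routing must move a patch of the computation along an almost straight line. The patch then runs into a disc.

### 5.1 Chip Construction via a Convex Potential

Set
$$Z=\lfloor(\log N)^{1/16}\rfloor,\qquad J=Z^{15},\qquad h_j=Z^{14j}.$$
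Then $h_{J+1}=N^{o(1)}$. For each $1\le j\le J$, tile the plane by squares of side $Z^{14}h_j$. In each tile, choose at most $Z^8$ points, called *centres of level $j$*, such that
$$\text{every }Z^{13.75}h_j\times Z^{6.75}h_j\text{ rectangle, in any orientation, contains a centre of level }j.\tag{1}$$
This is possible because such a rectangle covers a fraction at least $\alpha=Z^{-7.5}/4$ of some tile. Rectangles have finite VC dimension, so $O(\alpha^{-1}\log\alpha^{-1})$ points per tile meet all of them [23].

**Lemma 5.** *There are a chip $H$ of treewidth at least $N/30$ and a 1-Lipschitz map $g:\mathbb R^2\to\mathbb R^2$ with the following properties.*

*(a) The vertices that $g$ maps into any strip of width $W$ induce a subgraph of treewidth $O(W+1)$.*

*(b) Every cycle of $H$ that $g$ maps into the disc of radius $Zh_j$ around a centre of level $j$ has length at least $Z$.*

*Proof.* Consider the coarse grid with vertex set $20\mathbb Z^2$. Let $\mathcal P$ consist of the midpoints of its cells that lie in $[-N,N]^2$ and in one of the discs in (b). Level $j$ contributes $O(N^2Z^{-20}h_j^{-2})$ discs with $O(Z^2h_j^2)$ midpoints each. Thus $|\mathcal P|=O(N^2Z^{-3})$.

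Let $Y=[0,N/10]^2$. By Ref. [24], there are numbers $c_p$ such that the cells
$$Y_p=\{y\in Y:\ p\cdot y-c_p\ge p'\cdot y-c_{p'}\text{ for all }p'\in\mathcal P\},\qquad p\in\mathcal P,$$
have equal area. This area is at least $Z^2$. Define the convex function
$$\zeta(x)=\max_{y\in Y}\Big(x\cdot y-\max_{p\in\mathcal P}(p\cdot y-c_p)\Big).$$
Its subdifferential satisfies $\partial\zeta(x)\subseteq Y$ and $\partial\zeta(p)\supseteq Y_p$. The proximal map $g=(\mathrm{id}+\partial\zeta)^{-1}$ is defined everywhere and is 1-Lipschitz [25]. It satisfies $z-g(z)\in Y$, and its fibres $g^{-1}(x)=x+\partial\zeta(x)$ are nonempty and convex. Hence preimages of compact connected sets are compact and connected.

For such a set $X$, let $[X]$ be the subgraph of $\mathbb Z^2$ formed by the boundaries of all unit lattice squares meeting $g^{-1}(X)$. It is connected, and $g$ maps it to within distance $\sqrt2$ of $X$.

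For a coarse vertex $a$, let $X_a$ be the part of the coarse grid lines within distance 6 of $a$. For a coarse edge $ab$, let $X_{ab}$ be its remaining closed middle part. Choose a spanning tree of each $[X_a]$. In each $[X_{ab}]$, choose a shortest path joining the trees of $a$ and $b$. Nonincident sets among the $X_a$ and $X_{ab}$ are at distance at least 8. Therefore these trees and paths meet only at the prescribed ends, and contracting the trees gives a subdivision of the coarse grid.

Let $H$ be the restriction of their union to $G_N$. It contains all trees and paths belonging to $[20,0.8N]^2$. Thus it has a grid minor of side at least $N/30$.

For (a), the relevant trees and paths belong to coarse vertices in a strip of width $W+O(1)$. Either every row or every column contains $O(W+1)$ of these vertices, so they induce treewidth $O(W+1)$. Subdividing edges and expanding vertices of degree at most four into trees preserves this bound.

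For (b), a cycle contracts to a nonempty closed trail in the coarse grid. This trail has nonzero winding number around some cell midpoint $p$. The map $g$ sends each tree into a small square around its coarse vertex, and each path into a thin rectangle around its coarse edge. These convex sets contain no cell midpoint. Hence the image of the cycle also has nonzero winding number around $p$.

It follows that $p$ lies in the disc and has a preimage inside the cycle. In particular, $p\in\mathcal P$. The convex set $g^{-1}(p)\supseteq p+Y_p$ avoids the cycle, so it lies entirely inside. The cycle therefore encloses area at least $Z^2$ and has length at least $Z$. ∎

### 5.2 Depth Bound via an Extremal Pair

*Proof of Theorem 4.* Take $H$ and $g$ from Lemma 5. Suppose a routing has depth at most $\lambda n/4$, where $\lambda=Z^\gamma$ for a small absolute constant $\gamma>0$. We derive a contradiction, which proves the theorem.

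Write $X\lesssim Y$ if $X\le\lambda^CY$ for an absolute constant $C$ independent of $\gamma$. Only finitely many such constants occur. We choose $\gamma$ so that every hidden factor is at most $Z^{0.01}$.

*Step 1: An extremal pair.* Qubits move by at most one edge per step, and grid neighbours share a gate in every period. Induction over periods gives
$$\tau(q',t')-\tau(q,t)\ \ge\ d_H\big(\phi(q,t),\phi(q',t')\big)\qquad\text{if }\|q'-q\|_1\le t'-t.\tag{2}$$
Extend $\tau$ and $\phi$ to real points by rounding coordinates down, and put $\Phi=g\circ\phi$. For points $x=(q,t)$ and $y=(q',t')$, define the duration $u=t'-t$ and the rates
$$v=\frac{q'-q}{u},\qquad E=\frac{\Phi(y)-\Phi(x)}{u},\qquad\rho=\frac{\tau(y)-\tau(x)}{u}.$$
The pair is *admissible* if $u\ge20$, the Euclidean norm $|v|$ is at most $1/2$, and $q,q'$ have distance at least $u$ from the boundary of $[1,n]^2$. Then (2) applies after rounding, so $|E|\le\rho$. Define
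$$F(E)=|E|+\sqrt{1+|E|^2},\qquad \operatorname{val}(x,y)=3\rho-F(E)+400\lambda|v|^2.$$
Admissible pairs satisfy $\operatorname{val}\ge\rho-1+400\lambda|v|^2$.

Let $\sigma_j$ be the infimum of $\operatorname{val}$ over admissible pairs of duration at least $h_j$. Following a central qubit for $n/4$ periods shows that
$$-1\le\sigma_1\le\dots\le\sigma_{J+1}\le3\lambda.$$
Hence $\sigma_{j+1}-\sigma_j<Z^{-14}$ for some $j\le J$. Fix this $j$ and write $h=h_j$.

Choose an admissible pair of duration at least $Z^{14}h$ and value at most $\sigma_j+Z^{-14}$. Cut its segment into equal pieces of duration $L\in[Z^{14}h,2Z^{14}h)$. They are admissible. By convexity of $F$, some piece $(x,y)$ has no larger value. Denote its rates by $v_0,E_0,\rho_0$. Its value is at most $3\lambda+1$, so
$$|v_0|\le1/10,\qquad|E_0|\le\rho_0\le4\lambda.$$

*Step 2: Rigidity near the pair.* Write $E_0=|E_0|e$ with a unit vector $e$, and let $\nu$ be a unit vector orthogonal to $e$. The vector $\xi=e+E_0/\sqrt{1+|E_0|^2}$ is a subgradient of $F$ at $E_0$, with $|\xi|\le2$. Put
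$$\mathcal B(E)=F(E)-F(E_0)-\xi\cdot(E-E_0)\ge0.$$
The first summand of $F$ contributes $|E|-e\cdot E$ to $\mathcal B$. The second has Hessian at least $(1+|E|^2)^{-3/2}$ times the identity. Therefore
$$2|E|\,\mathcal B(E)\ge(\nu\cdot E)^2,\qquad\text{and}\qquad\mathcal B(E)\gtrsim|E-E_0|^2\ \text{ if }|E|\lesssim1.\tag{3}$$

For $z=(q,t)$, define
$$\psi(z)=3\tau(z)-\xi\cdot\Phi(z)+800\lambda\,v_0\cdot q-c_0t,$$
where $c_0$ is chosen so that $\psi(x)=\psi(y)$. Note that $|c_0|\lesssim1$. Every admissible pair $(z,z')$ of duration $u\ge h$ has value at least $\operatorname{val}(x,y)-Z^{-14}$. Expanding this inequality gives
$$\psi(z')-\psi(z)\ \ge\ u\,\mathcal B(E)-400\lambda u|v-v_0|^2-Z^{-14}u.\tag{4}$$

Let $\omega=Z^7h$, so that $\omega^2/L\le h$. The *tube* consists of the points $x+u(v_0,1)+(d,0)$ with $L/3\le u\le2L/3$ and $|d|\le10\omega$. For $z$ in the tube, both $(x,z)$ and $(z,y)$ are admissible. Applying (4) to them yields $|\psi(z)-\psi(x)|\lesssim h$.

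Now take a pair in the tube with $u\ge h$ and $|v|\le1/2$. It is admissible. The bound on $\psi$ gives $\rho\le3\rho-\xi\cdot E\lesssim1$, and (4) gives
$$\mathcal B(E)\lesssim h/u+|v-v_0|^2.\tag{5}$$

Call a point of the tube *inner* if its last coordinate is within $L/1000$ of that of the midpoint of $xy$. Any two inner points $z,z'$ both form such a pair with $z+(10|z-z'|+h)(v_0,1)$. Using $\rho\lesssim1$ and (2), we obtain
$$|\tau(z)-\tau(z')|+|\Phi(z)-\Phi(z')|\lesssim|z-z'|+h.\tag{6}$$
For inner points on a line parallel to $xy$, we also have
$$\big|\Phi(z+u(v_0,1))-\Phi(z)-uE_0\big|\lesssim\sqrt{hu}+h.\tag{7}$$
This follows from (3) and (5) if $u\ge h$, and from (6) if $0\le u<h$. All points used below are inner.

*Step 3: The image of the tube is wide.* Take a cube of events of side $\omega$ around the midpoint of $xy$. Let $z_0$ and $z_1$ minimize and maximize $\nu\cdot\Phi$ on it, and let $W$ be the difference of the two values. By (6), its trajectories have length $\lesssim h$ and take place in a time interval of length $\lesssim\omega$. Their images under $g$ lie in a strip of width $\lesssim W+h$. Lemmas 4 and 5(a) give $\omega^2\lesssim\omega(W+h)$. Hence $W\gtrsim\omega$.

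*Step 4: The image of the tube is long.* Put $z_2=z_0+Z\omega(v_0,1)$. The pairs $(z_0,z_2)$ and $(z_1,z_2)$ both have $|v-v_0|\lesssim1/Z$. By (5), (6) and (7), both satisfy
$$\mathcal B(E)\lesssim Z^{-2},\qquad|E-E_0|\lesssim1/Z.$$
Along at least one of them, $\nu\cdot\Phi$ changes by at least $W/2$. That pair has $|\nu\cdot E|\gtrsim1/Z$. The first inequality in (3) then gives $|E|\gtrsim1$. Hence $|E_0|\gtrsim1$.

*Step 5: The image meets a disc.* Put $L'=Z^{13.9}h$ and consider the points
$$(1-s)z_0+sz_1+u(v_0,1),\qquad0\le s\le1,\quad0\le u\le L'.$$
On the sides $s=0$ and $s=1$, the function $\nu\cdot\Phi$ differs by $\lesssim Z^{6.95}h$ from its values at $z_0$ and $z_1$, respectively. This follows from (7) and $\nu\cdot E_0=0$. These two values are $W\gtrsim Z^7h$ apart. On the sides $u=0$ and $u=L'$, the function $e\cdot\Phi$ differs by $\lesssim\omega$ from two values that are $L'|E_0|\gtrsim Z^{13.9}h$ apart.

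Interpolate $\Phi$ linearly on a fine triangulation of the parameter rectangle. By (6), this changes it by $\lesssim h$. By the Poincaré–Miranda theorem, the image of the resulting continuous map contains a $Z^{13.75}h\times Z^{6.75}h$ rectangle. Property (1) now gives an event $(q,t)$ and a centre $p$ of level $j$ with $|\Phi(q,t)-p|\lesssim h$.

*Step 6: Contradiction.* Let $r=\lfloor\sqrt Z\rfloor$. By (6), $\tau(q,t+h)-\tau(q,t)\lesssim h$. Thus some integer $t_1\in[t,t+h-10r]$ satisfies
$$\Delta:=\tau(q,t_1+10r)-\tau(q,t_1)\lesssim r.$$
Consider the cube of events $(q',t')$ with $q'\in q+\{0,\dots,r-1\}^2$ and $t_1+3r<t'\le t_1+4r$. By (2), its trajectories take place within this time interval. They also stay in the ball of radius $\Delta$ around $\phi(q,t_1)$ in $H$.

The image of this ball under $g$ lies within distance $\lesssim h$ of $p$, and hence in the disc of radius $Zh$. If the ball contained a cycle, it would contain one of length at most $2\Delta+1<Z$, contrary to Lemma 5(b). So it induces a tree. Lemma 4 gives $r^2\lesssim\Delta+1\lesssim r$. This means $\sqrt Z\lesssim1$, a contradiction. ∎

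## 6 Conclusion

We first showed that a linear number of adversarial defects can be avoided at constant depth overhead. The same holds for random defects up to the percolation threshold, on the entire working component. For two-dimensional circuits, this turns the expectation of Ref. [1] that bad components can be avoided cheaply into a guarantee at every chip size. The router must, however, let different circuit layers overlap in time.

For arbitrary patterns, we showed that linear treewidth guarantees polylogarithmic overhead and that a power of the logarithm can be necessary. Determining the exponent remains open. Our lower bound concerns routing, and we do not know whether resynthesizing gates can circumvent it. Finally, our constants are too large for present devices. Optimizing pipelines on measured calibration data, for instance by integer programming, could reduce them.

## Appendix A: Percolation Estimates

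The following estimates use standard contour counting.

**Lemma 6.** *Suppose any $s$ given sites of $G_m$ are all bad with probability at most $\beta^s$, for a sufficiently small absolute constant $\beta$. For large $m$, the following hold with probability at least $1-e^{-\sqrt m}$. There are at least $m/8$ disjoint monotone crossings of good sites in each direction. Moreover, every horizontal or vertical strip of width $s\ge\sqrt m$ has at least $s/2$ disjoint lengthwise crossings of good sites.*

*Proof.* Suppose the first claim fails horizontally. By Menger's theorem, a set $X$ of fewer than $m/8$ sites meets all good monotone horizontal crossings. Call a site closed if it is bad or in $X$. Add an open column on the left, and let $R$ be the set reachable from it by monotone paths avoiding closed sites. Then $R$ misses the right column.

View sites as unit squares. The boundary of $R$ contains a contour from the bottom to the top, of length $L\ge m$, with $R$ on its left. Upward steps outnumber downward steps by $m$, while rightward steps outnumber leftward steps by at most $m$. So at least $L/2$ steps go up or left. Each has a closed site on its right, and each site serves at most two of them.

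The contour thus determines between $L/4$ and $L$ closed sites, of which at least $L/8$ are bad. The probability that such a contour exists is at most
$$\sum_{L\ge m}m\,3^L2^L\beta^{L/8}\le e^{-m}.$$
The vertical direction is symmetric.

Now suppose the second claim fails for a strip. By Menger's theorem and planar duality, a self-avoiding path with diagonal steps allowed traverses the strip and contains fewer than $s/2$ good sites. Its length $L$ is at least $s$, so at least half of its sites are bad. This has probability at most
$$\sum_{L\ge s}m\,8^L2^L\beta^{L/2}\le me^{-2s}.$$
A union bound over all strips completes the proof. ∎
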